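# Distributed Covariance Sketch with Near-Optimal Communication for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a matrix $A$ with $d$ columns are split among $s$ machines, and a coordinator wants a matrix $B$ with $\|A^TA-B^TB\|\le\Delta$. Huang, Lin, Zhang and Zhang (2021) bounded the communication for this task in terms of one tail sum of the spectrum of $A^TA$. We determine how it depends on the whole spectrum.

We give an explicit function $\Phi$ of the eigenvalues such that $s+\Phi$ is the randomized communication complexity, up to logarithmic factors in the cost and a constant factor in the error. This holds for all $s$ and $d$, every spectrum, and every error below the top eigenvalue. The algorithm does not know the spectrum, whereas the lower bound applies to protocols that are given an upper bound on every eigenvalue. The new bound is polynomially smaller than the earlier one for power-law spectra, and smaller by a factor of nearly $s$ for a low-rank signal in weak noise.

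**Keywords:** Matrix Sketching, Communication Complexity, Spectral Decay, Control Variates, PCA

## 1. Introduction

How well a data matrix can be summarized depends on its spectrum. On one machine the dependence is simple: to approximate $A^TA$ within $\Delta$, keep the eigenvectors whose eigenvalues exceed $\Delta$. When the data is spread over many machines, these eigenvectors must first be found, and the smaller eigenvalues affect the cost of finding them. This paper determines that cost.

**Covariance sketch.** A covariance sketch of $A$ is a matrix $B$ such that $B^TB$ is close to $A^TA$ in spectral norm. It can replace $A$ in PCA and other low-rank computations (Liberty, 2013; Ghashami and Phillips, 2014).

**Distributed models.** Machine $i$ holds a block $A^{(i)}$ of rows, and the partition is arbitrary. Our algorithms use the coordinator model, in which all messages pass between a machine and a coordinator who produces the output. Our lower bound holds in the stronger blackboard model. There everyone sees each bit, and the bits written so far determine the next speaker. Random coins are public; Section 4 removes this assumption from the main algorithm.

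For an example of the improvement, suppose the $m$-th eigenvalue is $m^{-2}$ and the target error is $h^{-2}$, where $\sqrt s\ll h\ll d/s$. With its best choice of parameters, the bound of Huang et al. (2021) is $\tilde O(s^{3/4}dh)$. We show that the complexity is $\tilde\Theta(s^{1/2}dh)$.

### 1.1 Preliminaries and Notation

We write $\|\cdot\|$ for the spectral or Euclidean norm and $[X;Y]$ for stacking rows. The square of the $m$-th largest singular value of $A$ is $\lambda_m(A)$, and $\lambda(A)=(\lambda_1(A),\dots,\lambda_d(A))$. A *spectrum* is any sequence $\lambda_1\ge\dots\ge\lambda_d\ge0$. For real $l\ge0$ let $\tau_l(\lambda)=\sum_{m>l}\lambda_m$, and define $\tau_l(A)$ likewise. Thus $\tau_k(A)$ is the squared Frobenius error of the best rank-$k$ approximation, and

$$\|A\|_F^2\le l\|A\|^2+\tau_l(A).\tag{1}$$

A machine may replace its block by any block with the same Gram matrix, so we assume it has at most $d$ rows.

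Put $L=\lceil C_0\log(2sd)\rceil$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $C_0$ is chosen last, so $L$ exceeds each of them. The notation $\tilde O$ hides powers of $L$. "With high probability" (w.h.p.) means with failure probability at most $\mathrm{poly}(s,d,L)e^{-L}$.

### 1.2 Problem Definitions

**Definition 1.** The *error* of $B$ is $\|A^TA-B^TB\|$. If it is at most $\varepsilon\tau_k(A)/k$, then $B$ is an *$(\varepsilon,k)$-sketch*. Let $\mathcal A(\lambda)$ be the set of distributed inputs with $\lambda_m(A)\le\lambda_m$ for all $m$. Let $\mathrm{CC}(\lambda,\Delta)$ be the least number of bits with which a protocol achieves error at most $\Delta$, with probability at least $2/3$, on every input in $\mathcal A(\lambda)$.

**Definition 2.** For $\Delta>0$, a pair $(j,m)$ is *admissible* if $\lambda_j>\Delta$ and $j\le m\le\min\{sj,d\}$. With $q_{jm}=\lambda_j\lambda_m/\Delta^2$, define

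$$\Phi(\lambda,\Delta)=\max_{(j,m)\text{ admissible}}\Big(md\min\{1,q_{jm}\}+m\min\{sj,\;mq_{jm}\}\Big).$$

An empty maximum is $0$.

The function $\Phi$ is nondecreasing in $\lambda$ and nonincreasing in $\Delta$. Informally, its first term pays for locating directions in $\mathbb R^d$, and its second pays for summing the local Gram matrices in those directions.

### 1.3 Previous Results

Theorem 18 of Huang et al. (2021) computes an $(\varepsilon,k)$-sketch, with constant probability, using

$$O\big(sdk+\sqrt s\,dk\sqrt{\log d}/\varepsilon\big)\tag{2}$$

words. For an absolute error $\Delta$ this reads $\tilde O(d\min_k\{sk+\sqrt s\,\tau_k/\Delta\})$. We know of no better published bound for $(\varepsilon,k)$-sketches. The authors ask whether the dependence on $s$ can be improved.

Two classical methods are better on some inputs. Row sampling costs $\tilde O(s+d\lambda_1\tau_0/\Delta^2)$ (Rudelson and Vershynin, 2007). Block power iteration costs $\tilde O(sdh)$, where $h$ is the number of eigenvalues above $\Delta$ (see Halko et al., 2011).

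### 1.4 Our Contributions

**Theorem 3.** *The following hold for all $s$ and $d$.*

*(i) For every spectrum $\lambda$ and $0<\Delta<\lambda_1$, we have $\mathrm{CC}(\lambda,c\Delta)\ge c\,(s+\Phi(\lambda,\Delta))$, even in the blackboard model.*

*(ii) For every budget $w\ge s$ and precision $\xi\in(0,1/2]$, there is a coordinator protocol using $O(L)$ rounds and $\tilde O(w)$ words of $O(\log(sd/\xi))$ bits, with the following guarantee. On each input with $\|A\|_F\le1$, with probability at least $0.99$, its error is at most $C\Delta$ for every $\Delta\ge\xi$ that satisfies $s+\Phi(\lambda(A),\Delta)\le w$.*

After rescaling, part (ii) gives $\mathrm{CC}(\lambda,C\Delta)=\tilde O\big((s+\Phi(\lambda,\Delta))\log(2\lambda_1/\Delta)\big)$, which matches part (i). The optimality is for each class $\mathcal A(\lambda)$, not for individual matrices.

Section 5 shows that $\Phi$ is at most a constant times each bound of Section 1.3. Table 1 lists cases where it is much smaller than all three. We also derive an $(\varepsilon,k)$-sketch algorithm that adapts to the spectrum and never exceeds (2) by more than a constant factor (Theorem 13).

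| Spectrum and error ($s$ large) | Best bound of Section 1.3 | New, and tight |
|---|---|---|
| $\lambda_m=m^{-p}$, $p>1$; $\Delta=h^{-p}$; $\sqrt s\ll h\ll d/s$ | $s^{1-1/(2p)}dh$ | $\sqrt s\,dh$ |
| $r$ ones, then all $1/s$; $\Delta$ a small constant; $d\ge s^2r$ | $sdr$ | $dr$ |
| $r$ ones, then zeros; $\Delta=1/s$ | $sdr$ | $dr+sr^2$ |

*Table 1: Communication costs, omitting logarithmic factors.*

### 1.5 Other Related Work

Boutsidis et al. (2016) study distributed PCA, and Ghadiri et al. (2024) compute distributed subspace embeddings with relative error. Yin et al. (2026) study continuous tracking of sketches. Rahmani et al. (2025) treat statistical covariance estimation when the features are split.

Our proofs use several known ideas.

- The lower bound reduces from distributed Gaussian mean estimation (Braverman et al., 2016; Barnes et al., 2020).
- Our analysis of power iteration follows Halko et al. (2011). Power iteration on a sketched matrix also appears in Chang and Yang (2026).
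- Repeated halving of rows is used by Cohen et al. (2015), and regression on sampled rows by Drineas et al. (2008).
- Our variance reduction is related to low-rank control variates (Meyer et al., 2021) and multilevel Monte Carlo (Giles, 2008).

Our contribution is the formula $\Phi$, the hard inputs that realize it, and the layered protocol that attains it.

## 2. Randomized Lower Bound

### 2.1 Rectangles and Mean Estimation

The next lemma is a version of the Fisher information bound of Barnes et al. (2020). We prove the form we need.

**Lemma 4.** *Let $\theta,g_1,\dots,g_t$ be independent standard Gaussian vectors in $\mathbb R^D$, and let machine $i$ hold $x_i=\theta+\sigma g_i$, where $\sigma>0$. The output $\hat\theta$ of any $b$-bit blackboard protocol satisfies*
$$\mathsf E\|\hat\theta-\theta\|^2\ge \frac{D^2}{D+2b/\sigma^2}.$$

**Proof.** Fix the coins and let $\pi$ be the transcript. The inputs consistent with a prefix of $\pi$ form a product set. Hence, given $\theta$ and the prefix, the $g_i$ are independent, each conditioned on a set of its own.

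If a set $S$ has Gaussian measure $p$ and $v=\mathsf E[g\mid S]$, Jensen's inequality gives $e^{\|v\|^2}\le\mathsf E[e^{\langle v,g\rangle}\mid S]\le e^{\|v\|^2/2}/p$. So $\|v\|^2\le2\ln(1/p)$.

As the transcript is revealed, the conditional means of the $g_i$ are martingales starting at zero. Each bit changes only the speaker's martingale, so they are pairwise orthogonal. Therefore

$$\mathsf E\Big\|\sum_i\mathsf E[g_i\mid\theta,\pi]\Big\|^2=\sum_i\mathsf E\big\|\mathsf E[g_i\mid\theta,\pi]\big\|^2\le2\,\mathsf E\ln\frac1{\Pr[\pi\mid\theta]}\le2b.$$

The vector $z=-\theta+\sigma^{-1}\sum_ig_i$ is jointly Gaussian with the $x_i$ and uncorrelated with each of them. It is thus independent of $\hat\theta$, and

$$D=\mathsf E\langle\hat\theta-\theta,z\rangle=\mathsf E\big\langle\hat\theta-\theta,\mathsf E[z\mid\theta,\pi]\big\rangle.$$

Since $\mathsf E\langle\theta,g_i\rangle=0$, we have $\mathsf E\|\mathsf E[z\mid\theta,\pi]\|^2\le D+2b/\sigma^2$. Cauchy–Schwarz completes the proof. ∎

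### 2.2 Proof of the Lower Bound

**Lemma 5.** *Let $j,m,l,t$ be positive integers with $\lambda_j>\Delta$, $j\le m\le d$, $j\le l\le d-j$, $t\le s$ and $\min\{tj,j+l\}\le m$. With $q=q_{jm}$,*
$$\mathrm{CC}(\lambda,c\Delta)\ge c\min\{tjl,\ tjlq,\ l^2q\}.$$

**Proof.** Assume $q>0$. Put $u=\min\{t,tq,lq/j\}$, $\sigma^2=u/100$ and $D=jl$. Let $\Theta,G_1,\dots,G_t$ be independent standard Gaussian $j\times l$ matrices, and let $X_i=\Theta+\sigma G_i$. For a small constant $\gamma$, give machine $i\le t$ the $j\times d$ block

$$A^{(i)}=\frac{\gamma}{\sqrt t}\Big[\sqrt{\lambda_j}\,I_j,\ \ \frac{\Delta}{\sqrt{\lambda_jl}}X_i,\ \ 0\Big].$$

The other machines hold zero.

We first check the spectrum. Write $A=A_0+A_1$, where $A_1$ is the contribution of $G=[G_1;\dots;G_t]$. Then $A_0$ has rank at most $j$. Using $\Delta<\lambda_j$ and $u\le qtl/\max\{tj,l\}$,

$$\|A_0\|^2\le\gamma^2\lambda_j\Big(1+\frac{\|\Theta\|^2}{l}\Big),\qquad \|A_1\|^2\le\gamma^2\lambda_m\frac{\|G\|^2}{\max\{tj,l\}}.$$

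A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$. So for small $\gamma$, Markov's inequality gives $\|A_0\|\le\sqrt{\lambda_j}/2$ and $\|A_1\|\le\sqrt{\lambda_m}/2$ with probability at least $0.999$. In that event $\lambda_1(A)\le\lambda_j$ and $\lambda_{j+1}(A)\le\lambda_m$. Also $\mathrm{rank}(A)\le\min\{tj,j+l\}\le m$. Hence $A\in\mathcal A(\lambda)$.

Now take a $b$-bit protocol with error $c\Delta$. Repeat it $O(1)$ times, and select an output whose Gram matrix is within $2c\Delta$ of those of a majority. On $\mathcal A(\lambda)$ this has error at most $3c\Delta$ with probability at least $0.999$.

The off-diagonal $j\times l$ block of $A^TA$ is $\gamma^2\Delta\bar X/\sqrt l$, where $\bar X=t^{-1}\sum_iX_i$. For $c\le\gamma^2/30$, the corresponding block of the output gives $\hat X$ with
$$\|\hat X-\bar X\|_F^2\le j\|\hat X-\bar X\|^2\le D/100,$$
except with probability $0.002$.

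Let $\kappa$ clip each entry to $[-3,3]$. It is $1$-Lipschitz, so

$$\mathsf E\|\kappa\hat X-\kappa\bar X\|_F^2\le(0.01+36\cdot0.002)D,\qquad \mathsf E\|\kappa\bar X-\kappa\Theta\|_F^2\le\frac{\sigma^2D}{t}\le\frac D{100}.$$

Moreover $\mathsf E\|\kappa\Theta-\Theta\|_F^2\le D/100$. The triangle inequality in $L^2$ gives $\mathsf E\|\kappa\hat X-\Theta\|_F^2\le D/4$. By Lemma 4, $b=\Omega(D\sigma^2)=\Omega(jlu)$. ∎

**Proof of Theorem 3(i).** Compare the zero input with the input in which only machine $i$ has a row, of squared norm $\lambda_1$. For $c\le1/2$ no output is correct for both. So machine $i$ speaks with probability at least $1/3$ on the zero input, and $\mathrm{CC}(\lambda,c\Delta)\ge s/3$. This settles $d=1$, where $\Phi\le s+1$.

Let $d\ge2$, let $(j,m)$ be admissible, and put $q=q_{jm}$. Replacing $j$ by a smaller index $j'$ does not decrease $q$.

For the first term of $\Phi$, apply Lemma 5 with $j'=\min\{j,\lfloor d/2\rfloor\}$, $l=\lceil d/2\rceil$ and $t=\lfloor m/j\rfloor$. Then $m/6\le tj'\le m$, and the bound is $\Omega(md\min\{1,q\})$.

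The second term is at most $s$ if $m=1$. Otherwise take $j'=\min\{j,\lfloor m/2\rfloor\}$, $l=\lceil m/2\rceil$ and $t=s$. Then $j'+l\le m$ and $sj'\ge sj/3\ge m/3$, and the bound is $\Omega(m\min\{sj,mq\})$. ∎

## 3. Randomized Algorithms

This section counts communication in real numbers. Until Theorem 11, fix a parameter $W$ with $\max\{s,d\}\le W\le sd^2$.

**Main idea.** Sampling $n$ rows of a matrix $G$ causes error about $\|G\|\|G\|_F/\sqrt n$, which pairs the top eigenvalue with every other one. We reduce this in two ways. First, the machines rotate their rows into layers. Layer $j$ has about $sj$ rows and, ideally, squared norm about $\lambda_j$, so $\lambda_j$ is paired only with $\lambda_m$ for $m\lesssim sj$. Second, each layer is subsampled gradually. Before each step the coordinator learns an approximation to all current rows and uses it to cancel most of the sampling error.

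### 3.1 Random Matrix Tools

For $l\ge1$, an *$l$-sketching matrix* has $u=\lceil C(l+L)\rceil$ columns and independent uniform entries $\pm u^{-1/2}$. Cohen, Nelson and Woodruff (2016, Theorem 1, for subgaussian maps) show that for such a matrix $\Pi$ and any fixed $H$, with probability at least $1-e^{-L}$,
$$\|H\Pi\Pi^TH^T-HH^T\|\le\tfrac16\big(\|H\|^2+\|H\|_F^2/l\big).$$

**Lemma 6.** *Fix $X$ and let $\nu=\tau_l(X)/l$. For an $l$-sketching matrix $\Pi$, w.h.p.*
$$\tfrac12XX^T-\tfrac\nu2I\preceq X\Pi\Pi^TX^T\preceq\tfrac32XX^T+\tfrac\nu2I.$$

**Proof.** Take $H=(XX^T+\nu I)^{-1/2}X$, using a pseudoinverse if $\nu=0$. Then $\|H\|\le1$ and $\|H\|_F^2\le2l$, so the deviation above is at most $1/2$. Multiply on both sides by $(XX^T+\nu I)^{1/2}$. ∎

In particular, a $1$-sketching matrix preserves the squared norm of a fixed row within a factor $1\pm\frac12$. Every sketching matrix below is drawn afresh.

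We use two consequences of Tropp (2012, Theorems 1.1 and 1.5), for matrices of dimension at most $d$.

- *Matrix Chernoff.* Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $R$. W.h.p. $\|Y\|\le2\|\mathsf EY\|+CRL$. If $\mathsf EY=I$ and $R\le c/L$, then w.h.p. $Y\succeq I/2$.
- *Rademacher series.* For fixed $M_i$ and independent uniform signs $\epsilon_i$, w.h.p. $\|\sum_i\epsilon_iM_i\|\le C\sqrt{Lv}$, where $v=\max\{\|\sum_iM_iM_i^T\|,\|\sum_iM_i^TM_i\|\}$.

### 3.2 Splitting the Input into Layers

Let $J$ be the largest power of two with $J\le\sqrt{W/s}$, so $J\le d$. The *layer indices* are $j=1,2,4,\dots,J$. Define

$$d_j=\frac W{sj}\ge j,\qquad \nu_1=0,\qquad \nu_j=\frac{\tau_{d_j}(\lambda)}{d_j}\quad(j\ge2).$$

Let $N_j=L^2sj$ for $j<J$, and let $N_J=sd$.

**Algorithm 1 (layers).**

1. For each layer index $j\ge2$, let $X=A\Pi$ for a $d_j$-sketching matrix $\Pi$. Draw a $(j-1)$-sketching matrix $\Psi$.
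2. Compute $(X^TX)^L\Psi$. In each multiplication the coordinator sends out the current iterate, machine $i$ multiplies it by $X^{(i)T}X^{(i)}$, and the coordinator adds the replies. From the last iterate, machine $i$ computes its block $Y_j^{(i)}$ of $Y_j=X(X^TX)^L\Psi$.
3. Let $V_j^{(i)}$ be the span of the columns of $Y_2^{(i)},Y_4^{(i)},\dots,Y_j^{(i)}$. Let $V_1^{(i)}=\{0\}$, and let $V_{2J}^{(i)}$ be the whole space.
4. Machine $i$'s rows in layer $G_j$ are $y^TA^{(i)}$, where $y$ runs over an orthonormal basis of $V_{2j}^{(i)}\cap(V_j^{(i)})^\perp$. The layers stay on the machines.

Write $R_j=[G_j;G_{2j};\dots;G_J]$.

**Lemma 7.** *Algorithm 1 costs $\tilde O(W)$, and $A^TA=\sum_jG_j^TG_j$. If $A\in\mathcal A(\lambda)$, then w.h.p., for all $j$ and $m$,*

$$\mathrm{rows}(G_j)\le N_j,\qquad \lambda_m(G_j)\le\lambda_m,\qquad \|R_j\|^2\le14(\lambda_j+\nu_j).\tag{3}$$

**Proof.** A multiplication costs $O(s(d_j+L)(j+L))=\tilde O(W)$. The matrix $R_1$ is $A$ multiplied on the left by an orthogonal matrix. This gives the identity and the second bound. The first bound holds because $Y_{2j}$ has $O(j+L)$ columns.

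The third bound is clear for $j=1$. For $j\ge2$, let $y$ be a unit vector in $\bigoplus_i(V_j^{(i)})^\perp$, so that $y^TY_j=0$. Jensen's inequality, followed by Lemma 6 for the matrix $X(X^TX)^L$, gives

$$\|y^TX\|^{2(2L+1)}\le y^T(XX^T)^{2L+1}y\le d\,\lambda_j(X)^{2L+1}.$$

Thus $\|y^TX\|^2\le2\lambda_j(X)$. Lemma 6 for $A$ gives $2\lambda_j(X)\le3\lambda_j+\nu_j$ and $\|y^TA\|^2\le2\|y^TX\|^2+\nu_j$. Hence

$$\|R_j\|^2\le6\lambda_j+3\nu_j.\tag{4}$$

The larger constant in (3) leaves room for rounding. ∎

### 3.3 Sketching One Layer

We first construct the approximation used to cancel sampling error.

**Lemma 8.** *Let $G$ be a distributed matrix with at most $n$ rows, and let $l>0$. With $\tilde O(s+(n+d)l)$ communication the coordinator obtains $\hat G$ such that, w.h.p., $E=G-\hat G$ satisfies*

$$\|E\|\le\|G\|,\qquad\|E\|_F^2\le C\tau_l(G),\qquad l\|E\|^2\le C\tau_l(G).\tag{5}$$

*In addition, at most $n/8$ rows are marked, and their owners know which. W.h.p. each unmarked row $g_i$ of $G$, and the corresponding row $e_i$ of $E$, satisfy*

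$$\|g_i\|^2\le16\|G\|_F^2/n,\qquad\|e_i\|^2\le48\|E\|_F^2/n.\tag{6}$$

*If $l<1$ then $\hat G=0$.*

**Proof.** All parties learn $\|G\|_F^2$ at cost $O(s)$. The owners mark the rows violating the first part of (6), of which there are at most $n/16$. If $l<1$, then $\tau_l(G)=\|G\|_F^2$ and $\hat G=0$ suffices. It also suffices if $G=0$.

Otherwise let $l'=Kl$, for a constant $K\ge1$ fixed below, and write $\tau=\tau_{l'}(G)$. The machines send $G\Pi$ for an $l'$-sketching matrix $\Pi$. Let $U$ be an orthonormal basis of its column space, and let $F=(I-UU^T)G$. Lemma 6 and (1) give
$$\|F\|^2\le\tau/l',\qquad\|F\|_F^2\le2\tau.$$

Next the machines send $G\Psi$ for a $1$-sketching matrix $\Psi$. From $F\Psi=(I-UU^T)G\Psi$, the coordinator estimates each squared row norm of $F$ within $1\pm\frac12$. It can therefore choose probabilities

$$p_i\ge\max\Big\{\frac{\|U_i\|^2}{2\|U\|_F^2},\ \frac{\|F_i\|^2}{6\|F\|_F^2}\Big\},$$

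where $0/0=0$. It draws $r=\lceil C(l'+L)L\rceil$ independent indices from this distribution and requests those rows of $G$. Let $S$ be the matrix that selects the sampled rows and scales row $i$ by $(rp_i)^{-1/2}$.

Rows of $SU$ have squared norm at most $c/L$, and rows of $SF$ have squared norm at most $12\tau/r$. So $\|SF\|_F^2\le12\tau$, and matrix Chernoff gives
$$(SU)^TSU\succeq I/2,\qquad\|SF\|^2\le C\tau/l'.$$

The coordinator forms $\tilde G=U(SU)^+SG$. Since $G-\tilde G=F-U(SU)^+SF$, there is a constant $C_1\ge1$, independent of $K$, with
$$\|G-\tilde G\|^2\le C_1\tau/l',\qquad\|G-\tilde G\|_F^2\le C_1\tau.$$

Take $K=18C_1$ and $\beta=\|G\|_F/\sqrt{18l}$, so that $\|G-\tilde G\|\le\beta$.

- If $\|\tilde G\|\ge2\beta$, set $\hat G=\tilde G$. Then $\|E\|\le\beta\le\|G\|$, and (5) holds.
- Otherwise set $\hat G=0$. Now $\|G\|\le3\beta$, so $l\|G\|^2\le\|G\|_F^2/2$. By (1), $\tau_l(G)\ge\|G\|_F^2/2$, and (5) again holds.

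A further $1$-sketch of $G$ lets the coordinator estimate the squared row norms of $E$. It marks the rows whose estimate exceeds $16/n$ times the sum of the estimates, and informs their owners. This marks at most $n/16$ more rows and ensures (6). ∎

**Algorithm 2 (one layer).** The input is a distributed matrix $G$ and a bound $n\le L^2sd$ on its number of rows. Put $H_0=G$, $n_t=(3/4)^tn$ and $l_t=W/\max\{n_t,d\}$. Let $T\le L$ be the least $t\ge0$ with $n_t\le L^9W/d$.

1. For $t=0,\dots,T-1$:
   - Apply Lemma 8 to $(H_t,n_t,l_t)$, obtaining $\hat H_t$.
   - Keep the marked rows. Independently delete each other row or multiply it by $\sqrt2$, with equal probability. Call the result $H_{t+1}$. Abort if it has more than $n_{t+1}$ rows.
   - If $l_t\ge1$, report these choices to the coordinator. It applies them to $\hat H_t$, obtaining $\hat H_t'$, and stores $\Gamma_t=\hat H_t^T\hat H_t-\hat H_t'^T\hat H_t'$. If $l_t<1$, set $\Gamma_t=0$.
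2. Send $H_T$ to the coordinator. Let $\alpha=\max_{t<T}\|H_t\|_F^2/n_t$.
3. If $\|H_T\|\ge L^4\sqrt\alpha$, *accept* and return $M=H_T^TH_T+\sum_t\Gamma_t$. Otherwise *reject* and return $M=0$.

To state the error, let $\omega(m)=m$ for $m\le W/d$ and $\omega(m)=d$ otherwise, and set

$$\mu(G,n)=\max_{W/\max\{n,d\}<m\le d}\ \frac{\lambda_m(G)\,m\,\omega(m)}W.$$

**Lemma 9.** *Algorithm 2 costs $\tilde O(W)$. With probability at least $1-2L^{-2}$ it does not abort,*
$$\|M-G^TG\|\le L^7\|G\|\sqrt{\mu(G,n)},$$
*and, if it accepts, also $\|M-G^TG\|\le\|G\|^2/L$.*

**Proof.** The cost follows from $(n_t+d)l_t\le2W$ and $n_Td\le L^9W$. By Hoeffding's inequality, step $t$ aborts with probability at most $e^{-n_t/32}\le e^{-L}$.

*One step.* Let $g_i$ and $e_i$ be the unmarked rows of $H_t$ and $E=H_t-\hat H_t$, written as columns. For independent signs $\epsilon_i$,

$$H_{t+1}^TH_{t+1}+\Gamma_t-H_t^TH_t=\sum_i\epsilon_i\big(g_ie_i^T+e_ig_i^T-e_ie_i^T\big).$$

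By (6) and $\|E\|\le\|H_t\|$, each of the three series has variance parameter

$$v\le\frac{48}{n_t}\max\big\{\|H_t\|^2\|E\|_F^2,\ \|E\|^2\|H_t\|_F^2\big\}.$$

By (1) and (5), both products are at most $C\|H_t\|^2\tau_{l_t}(H_t)$. Hence w.h.p.

$$\|H_{t+1}^TH_{t+1}+\Gamma_t-H_t^TH_t\|\le L\|H_t\|\sqrt\beta,\qquad\beta:=\max_{t<T}\frac{\tau_{l_t}(H_t)}{n_t}\le\alpha.\tag{7}$$

The same inequality for $\sum_i\epsilon_ig_ig_i^T$ gives $\big|\|H_{t+1}\|^2-\|H_t\|^2\big|\le L\|H_t\|\sqrt\alpha$. So the norm changes by at most $L\sqrt\alpha$ in each step, and

$$\big|\|H_t\|-\|H_T\|\big|\le L^2\sqrt\alpha\quad\text{for all }t.\tag{8}$$

*Acceptance.* By (8), every $\|H_t\|$ is at most $2\|G\|$, and $\sqrt\alpha\le2\|G\|/L^4$. Summing (7) bounds the error by $2L^2\|G\|\sqrt\beta$, which is at most $\|G\|^2/L$.

*Rejection.* By (8), every $\|H_t\|$ is at most $2L^4\sqrt\alpha$. For $t<T$ we have $l_t/n_t\le L^{-9}$, so (1) gives $\alpha\le4\alpha/L+\beta$. Thus $\alpha\le2\beta$, and the error is $\|G\|^2\le3L^4\|G\|\sqrt\beta$.

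*Bounding $\beta$.* It remains to show $\beta\le L^4\mu(G,n)$. Regard $H_t$ as zero after an abort, so that $\mathsf E[H_t^TH_t]\preceq G^TG$. Let $P$ project away from the top $\lfloor l_t\rfloor$ right singular vectors of $G$. Then
$$\mathsf E\,\tau_{l_t}(H_t)\le\mathsf E\|H_tP\|_F^2\le\tau_{l_t}(G).$$
By Markov's inequality, with probability at least $1-L^{-2}$ we have $\tau_{l_t}(H_t)\le L^3\tau_{l_t}(G)$ for all $t<T$.

For $t<T$ and $m>l_t$ we have $1/n_t\le\omega(m)/W$. If $m>W/d$, this follows from $n_t>W/d$. If $m\le W/d$, then $l_t<W/d$, so $l_t=W/n_t<m$. Also $l_t\ge W/\max\{n,d\}$. Hence $\lambda_m(G)/n_t\le\mu(G,n)/m$ for all $m>l_t$. Summing over $m\le d$ gives $\tau_{l_t}(G)/n_t\le L\mu(G,n)$. ∎

### 3.4 Covariance Error in Terms of $\Phi$

Put $\eta=L^{-20}$. Call layer $j$ *large* if $\|R_j\|^2>28\Delta$.

**Lemma 10.** *Suppose (3) holds and $\Phi(\lambda,\Delta)\le\eta W$. Then every large layer satisfies $\|G_j\|^2\mu(G_j,N_j)\le L^4\eta\Delta^2$.*

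**Proof.** Let $h$ be the number of indices with $\lambda_i>\Delta$. If a large layer exists, then $h\ge1$. The admissible pair $(h,h)$ gives $hd\le\eta W$. Put $z=\Delta\sqrt{\eta W}$. The two terms of $\Phi$ give the following facts.

**(A)** If $i\le h$, $r\le d$, and $r'=\min\{r,si\}$ satisfies $r'd>\eta W$, then $\lambda_i\lambda_r\,r'd\le z^2$.

**(B)** If $i\le h$, $i\le r\le\min\{si,d\}$ and $sir>\eta W$, then $\lambda_i\lambda_r\,r^2\le z^2$.

For (A), note that $r'>h$, so $(i,r')$ is admissible, and that $\lambda_r\le\lambda_{r'}$.

**Claim 1.** *If a layer index $j$ has $j\le2h$ and $sj\le2d$, then $\nu_j\le\Delta$.*

Assume $j\ge2$ and put $i=j/2$. Let $d_j<r\le d$. Both $r$ and $si$ are at most $d$, so $r'd\ge r\,si>W/2$. Then (A) and $\lambda_i>\Delta$ give $\lambda_r\,r\,si\le\eta W\Delta$, that is, $\lambda_r/d_j\le2\eta\Delta/r$. Summing over $r$ proves the claim.

**Claim 2.** *Let layer $j$ be large. If $sh\le d$, then $j\le h$ and $j<J$. If $sh>d$, then $d\le sJ$.*

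Suppose $sh\le d$, and let $j^*$ be the least power of two above $h$. Since $sh^2\le hd\le\eta W$, we have $j^*\le2h\le J$. Claim 1 and (3) give $\|R_{j^*}\|^2\le28\Delta$. So $j<j^*$, which proves the first statement. If $sh>d$, then $d^2<shd\le\eta sW\le(sJ)^2$.

Now fix a large layer $j$ and an index $m>W/\max\{N_j,d\}$ with $x:=\lambda_m(G_j)>0$. Put $\rho=\|G_j\|^2$. We must show

$$\rho\,x\,m\,\omega(m)\le L^4z^2.\tag{9}$$

By (3) and Claim 2, $m\le\min\{d,L^2sj\}$ and $x\le\min\{\rho,\lambda_m\}$. Also $\rho\le14(\lambda_i+\nu_i)$ for every layer index $i\le j$.

*Case 1: $m>W/(L^2d)$.* Let $i$ be the largest power of two not exceeding $\min\{j,\max\{1,d/s\}\}$. Then $i\le h$: this follows from Claim 2 if $sh\le d$, and from $d/s<h$ otherwise. Claim 1, or $\nu_1=0$, gives $\rho\le28\lambda_i$.

Either $i=j$ or $2si>d$, and in both cases $m\le L^2si$. So $m'=\min\{m,si\}$ is at least $m/L^2$, and $m'd>W/L^4\ge\eta W$. By (A),
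$$\rho\,x\,m\,\omega(m)\le28\lambda_i\lambda_m\,md\le28L^2z^2.$$

*Case 2: $m\le W/(L^2d)$.* Here $\omega(m)=m$, and the lower bound on $m$ forces $N_j>L^2d$ and $m>W/N_j$. If $sh\le d$, Claim 2 would give $N_j=L^2sj\le L^2d$. Hence $sh>d$.

It follows that (B) also holds for $i>h$. If $r^2\le\eta W$, use $\lambda_i,\lambda_r\le\Delta$. Otherwise $(h,r)$ is admissible and $shr>r^2>\eta W$, so use (B) for $(h,r)$ together with $\lambda_i\le\lambda_h$. Taking $i=r$ in the extended (B), and then summing, we obtain

$$r\lambda_r\le z\quad\text{and}\quad\tau_r(\lambda)\le Lz\qquad\text{for integers }\sqrt{\eta W/s}<r\le d.\tag{10}$$

First suppose $m>W/(L^2sj)$. Since $j\le\sqrt{W/s}$, (10) applies to $m$. Let $i\ge1$ be the least power of two exceeding $W/(L^2sm)$. Then $i\le j$, $si>d\ge m$ and $sim>\eta W$. Therefore $\lambda_i\lambda_mm^2\le z^2$, by the extended (B) if $i\le m$ and by (10) if $i>m$. If $i\ge2$, minimality gives $d_i\ge L^2m/2\ge m$, so $\nu_i\le\tau_m(\lambda)/m\le Lz/m$. Thus
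$$\rho\,x\,m^2\le14(\lambda_i+\nu_i)\lambda_mm^2\le14(1+L)z^2.$$

Finally suppose $m\le W/(L^2sj)$. Since $m>W/N_j$, we must have $j=J$. From $W/s<4J^2$ we get $m\le J$, and (10) applies to $J$. As $d_J\ge J$,
$$\rho J\le14\big(J\lambda_J+\tau_J(\lambda)\big)\le14(1+L)z.$$
So $\rho\,x\,m^2\le(\rho J)^2\le L^4z^2$. This proves (9) in all cases. ∎

**Theorem 11.** *For each $w\ge s$ there is an $O(L)$-round protocol sending $\tilde O(w)$ real numbers with the following guarantee. With probability at least $0.995$, its error is at most $114\Delta$ for every $\Delta$ with $\Phi(\lambda(A),\Delta)\le w$.*

**Proof.** If $w<d$, the hypothesis forces $\lambda_1(A)\le\Delta$, and we output zero. Otherwise put $W=w/\eta$. If $W>sd^2$, the machines send their whole blocks.

In the remaining case, run Algorithm 1, and then run Algorithm 2 on each $(G_j,N_j)$. Different layer indices are handled in parallel. Let $M$ be the sum of the returned matrices. There are at most $L$ layers, so the conclusions of Lemmas 7 and 9 all hold with probability at least $0.995$. These events do not depend on $\Delta$.

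By Lemmas 9 and 10, each large layer contributes error at most $L^9\sqrt\eta\,\Delta=\Delta/L$. The other layers, if any, form a matrix $R_j$ with $\|R_j\|^2\le28\Delta$. The rejected ones among them form a submatrix of $R_j$ and contribute at most $28\Delta$ together. Each accepted one contributes at most $28\Delta/L$. Hence $\|M-A^TA\|\le57\Delta$.

Choose $B$ so that $B^TB$ is the positive part of $M$. This at most doubles the error. ∎

The coordinator can reduce $B$ to any number $k$ of rows by truncating its SVD. This adds $\lambda_{k+1}(A)+O(\Delta)$ to the error, and no $k$-row sketch has error below $\lambda_{k+1}(A)$.

## 4. Bit Complexity for Communication Costs

**Proof of Theorem 3(ii).** Let $\lambda=\lambda(A)$ and $\zeta=\xi/d$. The machines round their entries toward zero twice: once at the start, and once after forming the layers. They use a dyadic grid of spacing $\Theta(\zeta/(d\sqrt s))$, fine enough that each rounding moves the whole matrix by at most $\zeta/2$ in Frobenius norm. The Gram matrix changes by at most $2\zeta\le2\Delta$ in total.

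All messages can now be sent exactly. Up to public scale factors, the data and the sketching matrices have integer entries. Each entry of a power iterate therefore takes $O(L)$ words. A row of $H_t$ is a grid vector times $2^{a/2}$ for an integer $a\le T$, and $a$ is sent separately. Squared norms are dyadic rationals of $O(1)$ words. The matrices $U$, $\hat H_t$ and $\Gamma_t$, and the sampling weights, are never transmitted.

Put $\lambda_m'=(\sqrt{\lambda_m}+\zeta)^2$, and define $\nu_j'$ from $\lambda'$. The rounded layers have spectra bounded by $\lambda'$. By (4) and $\zeta^2\le\lambda_j'$,
$$\|R_j\|^2\le2(6\lambda_j'+3\nu_j')+2\zeta^2\le14(\lambda_j'+\nu_j').$$
So (3) holds for $\lambda'$.

If $\lambda_j'>4\Delta$, then $\lambda_j>\Delta$ and $\lambda_j'\le4\lambda_j$, because $\zeta\le\sqrt\Delta$. For such $j$,

$$\frac{\lambda_j'\lambda_m'}{(4\Delta)^2}\le\frac{\lambda_j(\lambda_m+\zeta^2)}{2\Delta^2}\le q_{jm}+\frac1{2d^2}.$$

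Hence $\Phi(\lambda',4\Delta)\le\Phi(\lambda,\Delta)+1\le w$. The proof of Theorem 11 applies with $(\lambda',4\Delta)$ and gives error $O(\Delta)$. ∎

After the first rounding, the input has $\mathrm{poly}(s,d,\log(1/\xi))$ bits. By the argument of Newman (1991), the public coins can then be replaced by a seed of $O(1)$ words sent to each machine.

## 5. Applications to $(\varepsilon,k)$-Sketches and Distributed PCA

### 5.1 Comparison with Earlier Bounds

**Lemma 12.** *Let $h$ be the number of $\lambda_j$ above $\Delta$. Then $\Phi\le2sdh$ and $\Phi\le2d\lambda_1\tau_0/\Delta^2$. For every integer $k\ge0$,*
$$\Phi\le4d\max\{sk,\ \sqrt s\,\tau_k/\Delta\}.$$

**Proof.** An admissible pair contributes at most $2d\min\{sj,mq_{jm}\}$. This gives the first two bounds, and the third when $j\le2k$. If $j>2k$, then $j\lambda_j$ and $m\lambda_m$ are both at most $2\tau_k$. The minimum is then at most $\sqrt{sj\cdot mq_{jm}}\le2\sqrt s\,\tau_k/\Delta$. ∎

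We next verify Table 1. Whenever $sj\le d$, the second term of $\Phi$ is at most the first.

*Power laws.* Fix $p>0$. Let $\lambda_m=m^{-p}$ and $\Delta=h^{-p}$, with $2\sqrt s\le h\le d/s$. Admissible pairs have $m/s\le j<h$, so the first term is at most $md\min\{1,(sh^2/m^2)^p\}$ with $m\le sh$. This expression is largest at $m=\sqrt s\,h$ if $p\ge1/2$, and at $m=sh$ otherwise. The pairs $(j,sj)$ with $j=\lfloor h/(2\sqrt s)\rfloor$ and $j=\lfloor h/2\rfloor$ attain these values up to constants. Thus

$$\Phi=\Theta\big(s^{\max\{1/2,\,1-p\}}\,dh\big).$$

For $p>1$, the quantity $\min_k\{sk+\sqrt s\,\tau_k/\Delta\}$ has order $s^{1-1/(2p)}h$, attained at $k\asymp hs^{-1/(2p)}$. The other two earlier bounds are no smaller.

*Signal in noise.* In the second row, $j\le r$. Pairs with $m\le r$ contribute $O(dr)$, and $(r,r)$ attains this. Pairs with $r<m\le sr$ have $q_{jm}=O(1/s)$ and also contribute $O(dr)$.

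*Low rank.* In the third row the maximum is $dr+sr^2$, attained at $(r,r)$.

In the last two rows, substitution shows that each bound of Section 1.3 is $\Omega(sdr)$. In all three rows, changing $\Delta$ by a constant factor changes $\Phi$ by a constant factor, so Theorem 3 gives the stated complexities.

### 5.2 A One-Pass Algorithm with Prescribed Error

**Theorem 13.** *Let $1\le k<d$, $0<\varepsilon<1$ and $\xi\in(0,1/2]$ be given. Suppose $\|A\|_F\le1$ and $\Delta:=\varepsilon\tau_k(A)/k\ge\xi$. There is a protocol in which each machine reads its data once and which, with probability at least $0.9$, outputs an $(\varepsilon,k)$-sketch using*

$$\min\Big\{\tilde O\big(sd+sk^2+\Phi(\lambda(A),c\Delta)\big),\ \ O\big(sdk+\sqrt s\,dk\sqrt{\log d}/\varepsilon\big)\Big\}$$

*words of $O(\log(sd/\xi))$ bits. It is not told $\lambda(A)$ or $\Delta$.*

**Proof.** During its pass, each machine runs Frequent Directions with $O(k/\varepsilon)$ rows (Liberty, 2013; Ghashami and Phillips, 2014). This yields $Q^{(i)}$ with
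$$0\preceq A^{(i)T}A^{(i)}-Q^{(i)T}Q^{(i)}\preceq\frac{\varepsilon\,\tau_k(A^{(i)})}{4k}I.$$
Since $\sum_i\tau_k(A^{(i)})\le\tau_k(A)$, the stacked matrix $Q$ has error at most $\Delta/4$. Also $\lambda_m(Q)\le\lambda_m(A)$ for all $m$.

In the same pass, machine $i$ accumulates the Gram matrix of $A^{(i)}\Pi$, where $\Pi$ is an $l$-sketching matrix with $l=64k$. Sending these costs $\tilde O(sk^2)$. Write $\tau=\tau_k(A)$. We claim that w.h.p.
$$\tau/16\le\tau_k(A\Pi)\le3\tau/2.$$
For the analysis, assume $A$ has orthogonal rows in order of decreasing norm. The upper bound follows because $\Pi$ preserves squared row norms within $1\pm\frac12$. If $\tau_l(A)\le\tau/4$, summing Lemma 6 over the eigenvalues $k<m\le l$ gives $\tau_k(A\Pi)\ge(\tau-2\tau_l(A))/2\ge\tau/4$. Otherwise let $A'$ consist of the rows after the $l$-th. Then $\|A'\Pi\|_F^2\ge\tau/8$, and $\|A'\Pi\|^2\le4\tau/l$ by Lemma 6. So (1) gives $\tau_k(A\Pi)\ge\tau_k(A'\Pi)\ge\tau/16$.

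The coordinator therefore knows a number $\Delta_0\in[c\Delta,\Delta/4]$. It runs Theorem 3(ii) on $Q$, with precision $c\xi$ and budgets $w=sd,2sd,4sd,\dots$, and tests each output $B$.

An output with $\|B\|>2$ is discarded. Otherwise let $D=Q^TQ-B^TB$, and compute $D^L\Psi$ for a $1$-sketching matrix $\Psi$, at cost $\tilde O(sd)$. W.h.p. $\|D^L\Psi\|_F^2$ lies between $\frac12\|D\|^{2L}$ and $\frac32d\|D\|^{2L}$, which determines $\|D\|$ within a factor $2$. The protocol stops when this estimate is at most $\Delta_0$. The error is then at most $3\Delta/4$.

Rounding $Q$, $B$ and the small Gram matrices to precision $c\xi/\mathrm{poly}(s,d)$ makes these messages finite, as in Section 4. It changes only constants and keeps the error below $\Delta$.

At the first budget exceeding $s+\Phi(\lambda(A),c\Delta)$, with $c$ small enough, the output passes the test with probability at least $0.98$. Summing the geometric budgets gives the first bound. For the second, stop this procedure if its cost reaches (2), and run the algorithm of Huang et al. (2021) instead. That algorithm also needs only local Frequent Directions sketches. ∎

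The top $k$ right singular vectors of an $(\varepsilon/2,k)$-sketch form a matrix $V$ with $\|A-AVV^T\|_F^2\le(1+\varepsilon)\tau_k(A)$ (Ghashami and Phillips, 2014). So Theorem 13 also applies to PCA with output at the coordinator. For example, suppose $\lambda_m(A)\asymp\lambda_1(A)m^{-p}$ with $p>1$, and $\sqrt s\ll k\varepsilon^{-1/p}\ll d/s$. The cost is then $\tilde O(\sqrt s\,dk\,\varepsilon^{-1/p})$ words, with no $sdk$ term.

## 6. Conclusion

The quantity $s+\Phi(\lambda,\Delta)$ determines the communication needed for a covariance sketch under any upper bound on the spectrum. One protocol attains it without knowing that bound.

Three questions remain. The logarithmic factors in the algorithm are large, and we have not optimized them. The algorithm uses $O(\log(2sd))$ rounds, while that of Huang et al. (2021) uses a constant number, and we do not know the best cost for each spectrum in constant rounds. Finally, Theorem 13 pays an extra $\tilde O(sd+sk^2)$ to find and certify the target error, and we do not know how much of this is necessary.
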